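\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\setlist{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\hchi}{\hat\chi}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\title{The Price of Disregarding Presentation:\\ How Much Substance a Committed Journal Can Elicit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the certification model of \citet{bg}, a journal gains by committing to disregard presentation. We ask how far this commitment can be improved. We fix the pool of authors and the value $V$ of an endorsement, and assume that $V$ cannot induce any author to abandon presentation. First, for regular capability distributions, rules that never penalise presentation raise mean substance by at most an explicit constant times $V$. With exact signals the constant is sharp as $V\to0$. Second, with exact signals, a rule that moves each author's effort from presentation to substance at unchanged cost gains order $\sqrt V$, and can do so while endorsing exactly the most capable authors. It is optimal up to $O(V)$ for regular distributions. For smooth distributions with unbounded support, we give a necessary and sufficient condition for its exact optimality under a cap on the acceptance rate. Third, with exact signals, no cap and capabilities that differ by a factor of at most $H$, disregarding presentation loses a factor of at most $\xi+\sqrt{\xi^2+1+\ln H}$, where $\xi$ is explicit and proportional to $V^{-1/2}$. With separable costs, this bound is tight for every $V$ in the limit of cheap polish. We also determine the order of the loss for small $V$ under Gaussian noise.

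\medskip
\noindent\textbf{Keywords:} peer review; certification; commitment; multitask incentives; information rents
\end{abstract}

\section{Introduction}

A journal that wants more substantive research must decide what to do with the presentation of a paper. Polish is informative, because capable authors produce more of it. Rewarding it, however, draws effort away from the research. \citet{bg} formalise this tension. In their model, reviewers who use the best linear predictor in a pool of genuine papers put positive weight on presentation. A contribution-first rule, which ignores presentation, provides better incentives, and its advantage grows as generative AI makes polish cheaper.

That comparison concerns affine rules with a given slope on substance. Bichler and Gopal leave the optimal editorial policy open, so it is not known what share of the attainable gain a contribution-first rule captures. We show that the share can be arbitrarily small, and we bound it tightly.

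The reason is that an endorsement probability cannot exceed one. A rule that rewards substance and ignores presentation gives a higher probability to more capable authors, who would have produced more substance anyway. It therefore spends its range from zero to one on differences that already exist. Presentation indicates how large these differences are. A journal that asks more of a better-presented paper can offer the whole range to every author.

\paragraph{Model and results.} We keep the authors, costs and signals of \citet{bg} and let the journal commit to any endorsement rule. Its gain is the increase in mean substance over a validation platform. We assume that the value $V$ of an endorsement is too small to make any author give up presentation entirely. With separable costs, this holds for any $V$ once polish is cheap enough. There are three theorems.
\begin{enumerate}
\item \emph{A linear ceiling} (Theorem~\ref{thm:ceiling}). Call the capability distribution regular if its density $g$ is continuous and $\theta g(\theta)$ is bounded and single-peaked. For such distributions and any noise, every rule that never penalises presentation gains at most an explicit constant times $V$. With exact signals, a cutoff on substance attains this constant as $V\to0$.
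\item \emph{The optimal policy rotates effort} (Theorem~\ref{thm:rotation}). With exact signals, the journal can move every author along her iso-cost curve toward substance and leave her no rent. It can combine this with any assignment of endorsement probabilities to authors, and the gain is of order $\sqrt V$. For regular distributions, no rule with the same assignment gains more than $O(V)$ in addition. For smooth distributions with unbounded support, a condition on the elasticity of the density decides whether rotation is exactly optimal.
\item \emph{The price of disregarding presentation} (Theorem~\ref{thm:price}). Suppose that signals are exact, acceptance is not capped and capabilities differ by a factor of at most $H$. The optimal gain is then at most $\xi+\sqrt{\xi^2+1+\ln H}$ times the best contribution-first gain, with $\xi$ given in~\eqref{eq:R}. With separable costs, the worst case over capability distributions converges to this value as polish becomes cheap, for every $V$.
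\end{enumerate}
Proposition~\ref{prop:noise} adds Gaussian noise of effective size $\sigma\le1$. For small $V$ and a regular distribution with bounded support, the ratio of the two gains has order $1/\max\{\sigma,\sqrt V\}$. A linear threshold rule attains the optimal order.

\paragraph{Scope.} As in the commitment result of \citet[Theorem~2]{bg}, all papers are genuine and credibility is fixed. Participation is fixed too. Output is substance alone, their case $\lambda=0$. Our results contradict none of theirs. Their numerical examples with $V=40$ and $V=100$ violate our assumption on $V$, and we do not solve for the optimal policy in that range.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:ceiling}--\ref{sec:price} present the three theorems, Section~\ref{sec:noise} treats noise, and Section~\ref{sec:design} discusses review design. Proofs are in the appendix.

\paragraph{Related literature.} The closest work is \citet{bg}, whose affine rule already admits a negative weight on presentation. There, as in \citet{hm}, the weight affects substance because the two tasks compete for the author's time, and the effect disappears when costs are separable. Our effect survives separability. The negative weight allows a steep reward to substance while keeping probabilities in $[0,1]$. \citet{fk} and \citet{ball} show that commitment improves prediction from manipulable data, and \citet{kr} ask which effort profiles an evaluator can induce.

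Research on ratings studies how to motivate an agent of privately known ability who chooses a single quality \citep{zap,xiao}. \citet{ss} allow several tasks that influence one indicator, under pure moral hazard. In those papers the market's beliefs determine the reward. Here the prize is fixed and the second task is separately observed. On peer review, \citet{hak} optimises acceptance and detection when authors polish before learning their quality, and \citet{achim} optimises the allocation of scrutiny. \citet{yang} gives conditions under which an additional costly instrument is useless to a principal who can use transfers. Our journal has only a bounded prize.

We borrow several ideas. Using one observable to set the standard for another resembles tagging \citep{akerlof}. That a type-dependent outside option can eliminate rents on an interval of types is known from the theory of countervailing incentives \citep{ls,mr,jullien}. Our verification of optimality uses multipliers in the manner of \citet{jullien} and \citet{ab}. The term $1+\ln H$ and the worst-case distribution behind it parallel robust monopoly pricing \citep{em}. To our knowledge, the rotation policy, its optimality condition and the bounds below are new.

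\section{Model}\label{sec:model}

\subsection{Authors and the platform}

An author privately knows her capability $\theta$. It has distribution $G$ on a closed interval $\Theta$ with least element $\tmin>0$, and $\E\theta<\infty$. She chooses substance and presentation $z=(x,y)\in\mathbb R_+^2$ at cost $\|z\|^2/(2\theta)$, where
\[
\|z\|^2=\langle z,z\rangle,\qquad \langle z,z'\rangle=z^\top Kz',\qquad
K=\begin{pmatrix}\chi&\rho\\ \rho&\kappa\end{pmatrix}.
\]
We assume $\chi>0$, $\rho\ge0$ and $D:=\chi\kappa-\rho^2>0$. Costs are \emph{separable} if $\rho=0$, and cheaper polish means a lower $\kappa$.

Without endorsement, a paper earns the platform reward $p\cdot z=Ax+By$, where a dot is the ordinary scalar product. The author then chooses $\theta w$ and obtains $\theta\Phi$, with
\[
w=(a,b):=K^{-1}p=\frac{(\kappa A-\rho B,\ \chi B-\rho A)}{D},\qquad
\Phi:=\frac{\|w\|^2}{2}=\frac{\kappa A^2-2\rho AB+\chi B^2}{2D}.
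\]
As in \citet{bg}, platform effort is interior: $a,b>0$, and hence $A,B>0$. We write $\hchi:=D/\kappa$ for the cost coefficient of substance when presentation adjusts optimally.

\subsection{Endorsement rules}

Reviewers observe $s=x+\varepsilon$ and $\tilde y=y+u$. The law of $(\varepsilon,u)$ depends on neither capability nor effort. Signals are \emph{exact} if $\varepsilon=u=0$. A \emph{rule} is a measurable function $P:\mathbb R^2\to[0,1]$, and $\Pi(z):=\E P(x+\varepsilon,y+u)$ is the probability of endorsement. An endorsement is worth $V>0$, which corresponds to $\gamma V$ in \citet{bg}. The author maximises
\begin{equation}\label{eq:payoff}
p\cdot z-\frac{\|z\|^2}{2\theta}+V\Pi(z)=\theta\Phi-\frac{\|z-\theta w\|^2}{2\theta}+V\Pi(z).
\end{equation}

A \emph{policy} is a rule together with a measurable choice of maximiser $z(\theta)$ for each $\theta\in\Theta$. Its \emph{acceptance schedule} is $\pi(\theta):=\Pi(z(\theta))$ and its \emph{gain} is
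\[
\Gamma:=\E[x(\theta)-a\theta].
\]
A rule is \emph{non-penalising} if it is non-decreasing in $\tilde y$, and \emph{contribution-first} if it does not depend on $\tilde y$. Every non-decreasing function of an index $s+t\tilde y$ with $t\ge0$ is non-penalising. The class thus contains the self-consistent rules and the commitments in Theorem~2 of \citet{bg}. Let $\Gamma^*$ be the supremum of the gain over all policies, and $\Gamma^+$ the supremum over non-penalising ones.

We maintain the following assumption.

\begin{assumption}[Presentation is never abandoned]\label{ass:int}
$2\chi V<\tmin Db^2$.
\end{assumption}

With separable costs it reads $2\kappa V<\tmin B^2$.

\subsection{Information rents}

Write $\Delta=(\Delta_x,\Delta_y):=z(\theta)-\theta w$ for the change in effort. The author's \emph{rent} over the platform is $U(\theta):=V\pi(\theta)-\|\Delta\|^2/(2\theta)$. Recall that $G$ is \emph{regular} if it has a continuous density $g$ on $\Theta$ such that $\theta g(\theta)$ is bounded and single-peaked, possibly monotone. Uniform and Pareto distributions are examples. For regular $G$, let $M:=\sup\theta g(\theta)$.

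\begin{lemma}[Rent accounting]\label{lem:rent}
The following hold for every policy and every noise distribution.
\begin{enumerate}[label=(\alph*)]
\item $0\le U\le V$, so $\|\Delta\|^2\le2\theta V\pi$. Moreover $\|\Delta\|^2\ge\hchi\Delta_x^2$, and hence
\[
\Gamma\le\Gamma^F:=\sqrt{2V/\hchi}\;\E\sqrt\theta .
\]
Every $z\in\mathbb R^2$ with $\|z-\theta w\|^2\le2\theta V$ has $y>0$.
\item $U$ is locally Lipschitz and, almost everywhere,
\begin{equation}\label{eq:envelope}
\theta U'(\theta)=\frac{\|z\|^2-\theta^2\|w\|^2}{2\theta}=p\cdot\Delta+\frac{\|\Delta\|^2}{2\theta}.
\end{equation}
\item If $G$ is regular, then $-(M+1)V\le\E[p\cdot\Delta]\le MV$.
\item If the rule is non-penalising, then $p\cdot\Delta\ge\hchi a\,\Delta_x$.
\end{enumerate}
\end{lemma}

The bound $\Gamma^F$ is the full-information gain. A journal that observed capability and effort would attain it by demanding $\Delta=\sqrt{2\theta V/\hchi}\,(1,-\rho/\kappa)$. Equation~\eqref{eq:envelope} shows what private information costs. Whenever an author is induced to spend more on her paper than she would on the platform, rent rises with capability, and it can rise by no more than $V$.

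\section{Rules that do not penalise presentation}\label{sec:ceiling}

\begin{theorem}[A linear ceiling]\label{thm:ceiling}
Let $G$ be regular.
\begin{enumerate}[label=(\alph*)]
\item \emph{Upper bound.} For every noise distribution, $\Gamma^+\le MV/(\hchi a)$.
\item \emph{Sharpness.} With exact signals, the best cutoff on $s$ gains $(1-o(1))\,MV/(\hchi a)$ as $V\to0$.
\end{enumerate}
\end{theorem}

Within the non-penalising class, the theorem supports the recommendation of \citet{bg}. For a weak certificate and exact signals, no rule in the class improves on a contribution-first cutoff to first order. But the whole class gains only order $V$, whereas the full-information gain has order $\sqrt V$. A cutoff moves authors by order $\sqrt V$, and it reaches only a share of order $\sqrt V$ of them.

\section{The optimal editorial policy}\label{sec:rotation}

By~\eqref{eq:envelope}, rent does not grow if each author's total cost stays at its platform level. This suggests changing only the composition of effort. Define
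\[
w^\perp:=\frac{(B,-A)}{\sqrt D},\qquad \beta:=\frac{B}{\sqrt D},\qquad \alpha:=\arctan\frac{\beta}{a}.
\]
Then $\langle w,w^\perp\rangle=0$ and $\|w^\perp\|=\|w\|$. For a measurable schedule $\pi:\Theta\to[0,1]$, the \emph{rotation} for $\pi$ is the effort profile
\begin{equation}\label{eq:rot}
z^R(\theta):=\theta\,(w\cos\delta+w^\perp\sin\delta),\qquad\text{where}\quad 2\theta\Phi(1-\cos\delta)=V\pi(\theta)
\end{equation}
and $\delta=\delta(\theta)\ge0$ is acute. Each author turns toward substance until the platform reward she forgoes equals the expected value of her endorsement.

For exact optimality we allow a cap $\E\pi\le q$ on the acceptance rate, with $q\in(0,1]$. Let
\[
\pi_q(\theta):=\min\{1,\theta/\theta_q\},
\]
where $\theta_q\ge\tmin$ is chosen so that $\E\pi_q=q$.

\begin{theorem}[The optimal policy rotates effort]\label{thm:rotation}\leavevmode
\begin{enumerate}[label=(\alph*)]
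\item \emph{Implementation.} With exact signals, the rotation for any schedule $\pi$ is induced, with acceptance schedule $\pi$ and zero rent, by the rule
\begin{equation}\label{eq:rule}
P(z)=\min\Bigl\{\frac{\|w\|\,\|z\|-p\cdot z}{V},\ \pi\Bigl(\frac{\|z\|}{\|w\|}\Bigr)\Bigr\},
\end{equation}
where $\pi$ is extended beyond $\Theta$ by its endpoint values. We have $\delta<\alpha$, and the gain is
\begin{equation}\label{eq:gain}
\Gamma^R(\pi)=\sqrt{2V/\hchi}\;\E\bigl[\sqrt{\theta\pi}\,\sin(\alpha-\delta/2)\bigr].
\end{equation}
\item \emph{A matching upper bound.} Let $G$ be regular. Under any noise, every policy with acceptance schedule $\pi$ satisfies
\begin{equation}\label{eq:upper}
\Gamma\le\sin\alpha\,\sqrt{2V/\hchi}\;\E\sqrt{\theta\pi}+\frac{aMV}{2\Phi}\le\Gamma^R(\pi)+O(V),
\end{equation}
uniformly in $\pi$.
\item \emph{Exact optimality.} Let $G$ have a positive, continuously differentiable density on $\Theta=[\tmin,\infty)$. Put $\eta:=-\theta g'/g$ and $T:=\tan(\delta/2)$, where $\delta$ is the angle for $\pi_q$. With exact signals, the rotation for $\pi_q$ maximises the gain among all policies with $\E\pi\le q$ if and only if
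\begin{equation}\label{eq:cond}
2\eta\,T(\cot\alpha+T)\le
\begin{cases}1+T^2&\text{for all }\theta<\theta_q,\\ 1-T^4&\text{for all }\theta>\theta_q.\end{cases}
\end{equation}
In that case optimal efforts are unique almost everywhere, and no policy with $\E\pi\le q$ does better under any noise.
\item \emph{Ties and small noise.} Let $\pi$ be continuous and fix a positive tolerance. There is a continuous rule such that, for all noise sufficiently close to zero in probability and for every choice of maximisers, the gain is within the tolerance of $\Gamma^R(\pi)$ and the acceptance schedule is within the tolerance of $\pi$ in $L^1(G)$.
\end{enumerate}
\end{theorem}

For regular $G$ and exact signals, parts~(a) and~(b) give
\begin{equation}\label{eq:sqrt}
\Gamma^*=B\sqrt{\frac{2V}{\kappa A^2-2\rho AB+\chi B^2}}\;\E\sqrt\theta+O(V).
\end{equation}
By Theorem~\ref{thm:ceiling}, the share $\Gamma^+/\Gamma^*$ therefore vanishes at rate $\sqrt V$. The leading term in~\eqref{eq:sqrt} rises as polish becomes cheaper.

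The higher order does not require giving up selection. The schedule in part~(a) is arbitrary, so the journal can endorse exactly the most capable fraction $q$ of authors. In the leading term, $\E\sqrt\theta$ is then replaced by the integral of $\sqrt\theta$ over those authors.

Condition~\eqref{eq:cond} says that the density does not fall too fast, so that extra spending by one type is not worth the rent it gives to the types above. For a Pareto distribution, $\eta$ is constant and $T^2\le V/(4\tmin\Phi-V)$. Rotation is then exactly optimal for all small $V$. With separable costs it is also exactly optimal for any given $V$ once $\kappa$ is small, because $T$ and $\cot\alpha$ both tend to zero.

\begin{remark}[The weight on presentation]\label{rem:weight}
If a differentiable $\Pi$ induces $z^R$ with $\delta>0$, the first-order condition is $\theta V\nabla\Pi=K(z^R-\theta w)$. Since $\|z^R\|=\|\theta w\|$, this vector has zero scalar product with $z^R+\theta w$. The marginal weight on presentation relative to substance is therefore $-(x^R+\theta a)/(y^R+\theta b)$. It tends to $-a/b$ as $V\to0$, the weight at which the review index is unrelated to capability on the platform.
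\end{remark}

\paragraph{Numerical illustration.} Take the cost, platform and capability parameters of Figure~2 in \citet{bg}: $\chi=\kappa=1$, $\rho=0.1$, $A=1.5$, $B=1$ and $\theta\sim U[0.5,2.5]$. Assumption~\ref{ass:int} holds for $V\le0.18$. At $V=0.1$, every non-penalising rule gains less than $0.090$, while the rotation for $\pi\equiv1$ gains about $0.263$. At $V=0.01$ the figures are $0.009$ and $0.094$.

\section{The price of disregarding presentation}\label{sec:price}

The comparison in~\eqref{eq:sqrt} concerns weak certificates. We now bound the loss without taking $V$ to zero and without assuming regularity. Let $\Theta=[\tmin,\tmax]$ and $H:=\tmax/\tmin$, and define
\begin{equation}\label{eq:R}
\xi:=a\bigl(\sqrt{\tmax}-\sqrt{\tmin}\bigr)\sqrt{\frac{2\hchi}{V}},\qquad
\mathcal R:=\xi+\sqrt{\xi^2+1+\ln H},\qquad k:=\frac{\sqrt{2V/\hchi}}{\mathcal R}.
\end{equation}

\begin{theorem}[The price of disregarding presentation]\label{thm:price}
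Suppose that signals are exact and the acceptance rate is not capped.
\begin{enumerate}[label=(\alph*)]
\item \emph{Guarantee.} One contribution-first rule gains $\Gamma^F/\mathcal R$ under every distribution $G$ on $\Theta$.
\item \emph{Worst case.} Let $G$ be proportional to the measure with density $a\theta^{-1}+k\theta^{-3/2}$ on $\Theta$ and an atom of mass $k\tmax^{-1/2}$ at $\tmax$. Then $\Gamma^+=\Gamma^F/\mathcal R$.
\item \emph{The price.} Let $\delta_0$ be the angle in~\eqref{eq:rot} at $\theta=\tmin$ and $\pi=1$. Then
\[
\mathcal R\,\sin(\alpha-\delta_0/2)\le\sup_G\frac{\Gamma^*}{\Gamma^+}\le\mathcal R .
\]
With separable costs, $\mathcal R$ does not depend on $\kappa$, and for every $V>0$ the supremum converges to $\mathcal R$ as $\kappa\to0$. The same statements hold with the best contribution-first gain in place of $\Gamma^+$.
\end{enumerate}
\end{theorem}

The formula separates two sources of loss. Authors differ in the substance they would produce without the journal, which gives the term $\xi$. They also differ in the cost of additional substance, which gives $\ln H$. A more valuable certificate shrinks the first term but leaves the second, so $\mathcal R\ge\sqrt{1+\ln H}$ for every $V$. The bound is tight in the separable case, where a comparison at a fixed slope on substance finds the weight on presentation irrelevant for substance.

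\section{Noisy review}\label{sec:noise}

Theorem~\ref{thm:rotation}(d) does not say how precise the signals must be. Let $\varepsilon$ and $u$ be independent centred normal variables with positive variances, and set
\[
\sigma^2:=\sigma_\varepsilon^2+(a/b)^2\sigma_u^2 .
\]
This is the noise variance of the index $s-(a/b)\tilde y$ suggested by Remark~\ref{rem:weight}. Write $\phi$ for the standard normal density.

\begin{proposition}[Precision and the value of presentation]\label{prop:noise}
Let $G$ be regular with bounded $\Theta$, and let acceptance be uncapped. There are constants $c,C,V_0>0$, depending only on $K$, $p$ and $G$, such that for all $V\le V_0$ and $\sigma\le1$,
\[
cV\le\Gamma^+\le CV,\qquad
c\min\Bigl\{\sqrt V,\frac V\sigma\Bigr\}\le\Gamma^*\le C\min\Bigl\{\sqrt V,\frac V\sigma\Bigr\}.
\]
A contribution-first rule attains the first lower bound, and a cutoff on $s-(a/b)\tilde y$ attains the second. If $\sigma\to0$ and $V/\sigma^2\to0$, then
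\[
\Gamma^*=(1+o(1))\,\frac{\phi(0)\,B\,\E\theta}{Db}\,\frac V\sigma ,
\]
and endorsing when $s\ge(a/b)\tilde y$ is asymptotically optimal.
\end{proposition}

More careful review cannot lift a non-penalising rule above the ceiling of Theorem~\ref{thm:ceiling}. A journal that uses presentation to set its standard gains in proportion to $1/\sigma$ until $\sigma$ is of order $\sqrt V$. When $\sigma$ is of order one, the two gains have the same order.

\section{Implications for review design}\label{sec:design}

\paragraph{Use presentation to set the standard.} In this model, presentation signals capability. Reviewers who predict substance therefore reward it. A committed journal with precise signals should use the same information in the opposite direction and expect more substance from a better-presented paper.

\paragraph{Check whether polish can be hidden.} Rotation works because an author who reduces presentation loses the platform's reward for it. If she could degrade only the reviewed copy, at no cost, every rule would in effect be non-penalising. Theorem~\ref{thm:ceiling} and Theorem~\ref{thm:price}(a)--(b) then describe what a journal can achieve, and in both a contribution-first rule attains the bound.

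\paragraph{Extensions.} Rotation leaves no rent with which to compensate authors for review delay. Combining it with the participation and credibility analysis of \citet{bg} remains open. So does the exactly optimal policy when capability is bounded, when~\eqref{eq:cond} fails, or when noise is fixed. Our construction also relies on capability being one-dimensional, as it is in their model.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
(a) The choice $z=\theta w$ yields at least $\theta\Phi$ in~\eqref{eq:payoff}, so $U\ge0$. Also $U\le V\pi\le V$. Completing the square gives
\begin{equation}\label{eq:squares}
\|\Delta\|^2=\hchi\Delta_x^2+\kappa\Bigl(\Delta_y+\frac\rho\kappa\Delta_x\Bigr)^2=\frac D\chi\Delta_y^2+\chi\Bigl(\Delta_x+\frac\rho\chi\Delta_y\Bigr)^2 .
\end{equation}
The first form gives $\Delta_x\le\sqrt{2\theta V/\hchi}$. By the second form and Assumption~\ref{ass:int}, $\|\Delta\|^2\le2\theta V$ implies $\Delta_y^2\le2\theta V\chi/D<\theta^2b^2$.

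(b) The supremum $J(\theta)$ of~\eqref{eq:payoff} is finite for every $\theta>0$. It is convex in $1/\theta$, being a supremum of affine functions of $1/\theta$. Hence it is locally Lipschitz, and $J'(\theta)=\|z(\theta)\|^2/(2\theta^2)$ wherever it is differentiable. Now use $U=J-\theta\Phi$ and $\langle w,\Delta\rangle=p\cdot\Delta$.

(c) For $0<l<M$, the set $\{\theta:\theta g(\theta)>l\}$ is an interval. It is bounded because $g$ is integrable. Call its endpoints $\theta_l^-\le\theta_l^+$. Since $|\theta U'|\le\|w\|\sqrt{2\theta V}+V$, Fubini's theorem applies and gives
\[
\E[\theta U']=\int_0^M\bigl[U(\theta_l^+)-U(\theta_l^-)\bigr]\,dl\in[-MV,MV].
\]
The claim follows from~\eqref{eq:envelope} and $0\le\|\Delta\|^2/(2\theta)\le V$.

(d) Raising $y$ is feasible and does not lower $\Pi$. At a maximiser it therefore cannot lower $\|\Delta\|^2$, so $\rho\Delta_x+\kappa\Delta_y\ge0$. Hence $A\Delta_x+B\Delta_y\ge(A-\rho B/\kappa)\Delta_x=\hchi a\Delta_x$.
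\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
(a) Combine Lemma~\ref{lem:rent}(c) and~(d).

(b) Fix $\theta'$ in the interior of $\Theta$ and endorse if $s\ge a\theta'$. Types above $\theta'$ keep their platform effort. By~\eqref{eq:squares}, a type $\theta<\theta'$ loses at least $\hchi a^2(\theta'-\theta)^2/(2\theta)$ by reaching the cutoff. When this amount is at most $V$, Lemma~\ref{lem:rent}(a) shows that a feasible effort attains it. The types who move thus form an interval ending at $\theta'$, of length $\ell=(1+o(1))\sqrt{2\theta'V/\hchi}/a$. All others keep their platform effort. The gain is
\[
\int_{\theta'-\ell}^{\theta'}a(\theta'-\theta)g(\theta)\,d\theta=(1+o(1))\,\frac{\theta'g(\theta')V}{\hchi a}.
\]
By continuity, $\theta'g(\theta')$ can be taken arbitrarily close to $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
Applying~\eqref{eq:squares} to $w$ gives $2\chi\Phi=A^2+Db^2$ and $a^2+\beta^2=2\Phi/\hchi$. In particular,
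\begin{equation}\label{eq:polar}
(a,\beta)=\sqrt{2\Phi/\hchi}\,(\cos\alpha,\sin\alpha).
\end{equation}

(a) Assumption~\ref{ass:int} gives $V<\theta\Phi$, so the acute angle $\delta$ exists. By orthogonality,
\[
\|z^R\|=\theta\|w\|,\qquad \|z^R-\theta w\|^2=4\theta^2\Phi(1-\cos\delta)=2\theta V\pi .
\]
We have $x^R=\theta(a\cos\delta+\beta\sin\delta)>0$, and $y^R>0$ by Lemma~\ref{lem:rent}(a). The latter inequality reads $\tan\delta<b\sqrt D/A$. Since $AB-Dab=\rho\|w\|^2\ge0$, we have $b\sqrt D/A\le\beta/a$. Thus $\delta<\alpha$.

The rule~\eqref{eq:rule} takes values in $[0,1]$ by the Cauchy--Schwarz inequality. Under it, any $z$ gives type $\theta$ at most
\[
\|w\|\,\|z\|-\frac{\|z\|^2}{2\theta}\le\theta\Phi .
\]
At $z^R(\theta)$ both arguments of the minimum equal $\pi(\theta)$, and the payoff is exactly $\theta\Phi$. So $z^R(\theta)$ is optimal and leaves no rent. By~\eqref{eq:polar},
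\[
x^R-a\theta=\theta\sqrt{2\Phi/\hchi}\,\bigl[\cos(\alpha-\delta)-\cos\alpha\bigr]
=2\theta\sqrt{2\Phi/\hchi}\,\sin(\delta/2)\sin(\alpha-\delta/2).
\]
Substituting $\sin^2(\delta/2)=V\pi/(4\theta\Phi)$ gives~\eqref{eq:gain}.

(b) Write $\Delta=\frac{p\cdot\Delta}{2\Phi}\,w+\nu w^\perp$. Then $2\Phi\nu^2\le\|\Delta\|^2\le2\theta V\pi$, so
\[
\Delta_x=\frac{a\,p\cdot\Delta}{2\Phi}+\beta\nu\le\frac{a\,p\cdot\Delta}{2\Phi}+\sin\alpha\sqrt{2\theta V\pi/\hchi}.
\]
Lemma~\ref{lem:rent}(c) gives the first inequality in~\eqref{eq:upper}. For the second, note that
\[
\sin\alpha-\sin(\alpha-\delta/2)\le\delta/2\le2\sin(\delta/2)=\sqrt{V\pi/(\theta\Phi)}.
\]
Hence the first term of the bound exceeds $\Gamma^R(\pi)$ by at most $V\sqrt{2/(\hchi\Phi)}$.

(c) Let $z^R$ be the rotation for $\pi_q$, so that $0<\delta<\alpha$. Define
\[
m_1:=a+\beta T>0,\qquad m_2:=\beta\cot\delta-a>0 .
\]
Then $m_1+m_2=\beta/\sin\delta=\beta(1+T^2)/(2T)$. Comparing the coefficients of $w$ and $w^\perp$ shows that
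\[
\theta(aw+\beta w^\perp)=m_1z^R+m_2(z^R-\theta w).
\]
Every $z=(x,y)$ satisfies $2\Phi x=\langle aw+\beta w^\perp,z\rangle$. Consider any policy, with efforts $z$, schedule $\pi$ and rent $U$. Take the inner product of the last display with $z-z^R$, and use $2\langle v,v'-v\rangle=\|v'\|^2-\|v\|^2-\|v'-v\|^2$ on each term. With~\eqref{eq:envelope} and the definition of $U$, we obtain, almost everywhere,
\begin{equation}\label{eq:identity}
2\Phi(x-x^R)=m_1\theta U'-m_2U+Vm_2(\pi-\pi_q)-\frac{m_1+m_2}{2\theta}\|z-z^R\|^2 .
\end{equation}
All terms are integrable, since $m_1$ is bounded, $m_2$ and $\theta U'$ are $O(\sqrt\theta)$, and $\|z-z^R\|^2\le8\theta V$.

Put $\Lambda:=(\theta m_1g)'+m_2g$ for $\theta\ne\theta_q$. Then
\[
\frac{\Lambda}{\beta g}=\frac{1+T^2}{2T}+\theta T'-\eta(\cot\alpha+T).
\]
For $\theta<\theta_q$ the angle is constant, so $T'=0$. For $\theta>\theta_q$ we have $T^2/(1+T^2)=V/(4\theta\Phi)$, so $\theta T'=-T(1+T^2)/2$. Condition~\eqref{eq:cond} is therefore equivalent to $\Lambda\ge0$.

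\emph{Sufficiency.} The multiplier $m_2$ equals $m_2(\theta_q)$ below $\theta_q$. Above $\theta_q$ it is larger, and there $\pi\le1=\pi_q$. Hence
\[
\E[m_2(\pi-\pi_q)]\le m_2(\theta_q)\,\E[\pi-\pi_q]\le0 .
\]
Because $g$ is integrable, there is a sequence $t_n\to\infty$ with $t_ng(t_n)\to0$. The function $\theta m_1g$ is continuous and piecewise continuously differentiable. Integration by parts and $0\le U\le V$ give
\[
\int_{\tmin}^{t_n}(m_1\theta U'-m_2U)g\,d\theta=\bigl[\theta m_1gU\bigr]_{\tmin}^{t_n}-\int_{\tmin}^{t_n}\Lambda U\,d\theta\le Vm_1(t_n)\,t_ng(t_n)\to0 .
\]
Taking expectations in~\eqref{eq:identity} yields $\Gamma\le\Gamma^R(\pi_q)$, strictly unless $z=z^R$ almost everywhere. The argument did not use the noise distribution.

\emph{Necessity.} If~\eqref{eq:cond} fails, then $\Lambda<0$ on an open interval in $\Theta$ that excludes $\theta_q$. Let $\psi\ge0$ be smooth, non-zero and compactly supported in that interval. For small $h>0$, the function $r(\theta):=\theta\sqrt{\|w\|^2+2h\psi'(\theta)}$ is strictly increasing. Choose $z(\theta)$ near $z^R(\theta)$ with
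\[
\|z\|=r(\theta),\qquad\|z-\theta w\|^2=2\theta(V\pi_q-h\psi).
\]
At $h=0$ these two curves cross transversally at $z^R$, because $\sin\delta>0$. So $z$ exists, is feasible, equals $z^R$ outside the support of $\psi$, and satisfies $z-z^R=O(h)$ uniformly.

Endorse the point $z(\theta)$ with probability $\pi_q(\theta)$, and reject all points off this curve. Type $\theta$ obtains $J(\theta):=\theta\Phi+h\psi(\theta)$ at her own point, and $J'=r^2/(2\theta^2)$. At $z(\theta')$ she obtains
\[
J(\theta')+\frac{r(\theta')^2}{2}\Bigl(\frac1{\theta'}-\frac1\theta\Bigr)\le J(\theta')+\int_{\theta'}^{\theta}\frac{r(t)^2}{2t^2}\,dt=J(\theta),
\]
since $r$ is increasing. Off the curve she obtains at most $\theta\Phi$. We thus have a policy with schedule $\pi_q$ and rent $h\psi$. By~\eqref{eq:identity}, its gain satisfies
\[
2\Phi\bigl(\Gamma-\Gamma^R(\pi_q)\bigr)=-h\int\Lambda\psi\,d\theta-O(h^2),
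\]
which is positive for small $h$.

(d) For $h\in(0,1)$, let $P_h$ and $z_h^R$ be the rule~\eqref{eq:rule} and the rotation for the prize $(1-h)V$. Let $\mathcal Z$ be the closed curve $z_h^R(\Theta)$, and use the continuous rule
\[
P(z):=(1-h)P_h(z)+h\max\{0,1-\operatorname{dist}(z,\mathcal Z)\}.
\]
Suppose first that signals are exact. By part~(a), the payoff without the second term is maximised at $z_h^R(\theta)$, and only at points of norm $\theta\|w\|$. The second term is maximised exactly on $\mathcal Z$, which has one point of that norm. So $z_h^R(\theta)$ is the unique maximiser, and it is endorsed with probability $(1-h)\pi+h$.

With noise, $\Pi$ is continuous, and maximisers exist and lie in the compact set $\|\Delta\|^2\le2\theta V$. Along any sequence of noises tending to zero in probability, $\Pi\to P$ uniformly on that set. Every sequence of maximisers therefore converges to $z_h^R(\theta)$. By dominated convergence, the gain and the schedule converge to their values under exact signals. These tend to $\Gamma^R(\pi)$ and $\pi$ as $h\to0$.
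\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For a bounded measurable function $f$ on $\Theta$, define the convex functional
\[
\mathcal C(f):=\hchi\int_{\tmin}^{\tmax}\Bigl(\frac{af(\theta)}{\theta}+\frac{f(\theta)^2}{2\theta^2}\Bigr)d\theta+\frac{\hchi f(\tmax)^2}{2\tmax}.
\]
Let $f_0(\theta):=k\sqrt\theta$, so that $\E f_0=\Gamma^F/\mathcal R$. By~\eqref{eq:R},
\begin{equation}\label{eq:budget}
\mathcal C(f_0)=2\hchi ak\bigl(\sqrt{\tmax}-\sqrt{\tmin}\bigr)+\frac{\hchi k^2}{2}(1+\ln H)=V\Bigl(\frac{2\xi}{\mathcal R}+\frac{1+\ln H}{\mathcal R^2}\Bigr)=V .
\end{equation}

(a) Let $X(\theta):=a\theta+k\sqrt\theta$. Set $P(s)=0$ below $X(\tmin)$, set $P(s)=1$ above $X(\tmax)$, and in between let
\[
VP(X(\theta)):=\frac{\hchi k^2}{2}+\hchi\int_{\tmin}^{\theta}\Bigl(\frac{ak}{\sqrt t}+\frac{k^2}{2t}\Bigr)dt .
\]
By~\eqref{eq:budget}, $P$ increases to one at $X(\tmax)$. By~\eqref{eq:squares}, the rent of type $\theta$ from substance $x$ is at most
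\[
v(x):=VP(x)-\frac{\hchi(x-a\theta)^2}{2\theta},
\]
with equality when $\Delta_y=-\rho\Delta_x/\kappa$. At $x=X(\theta)$ this choice is feasible by Lemma~\ref{lem:rent}(a), because $\hchi k^2\le2V$.

The integrand above equals $kX'(t)/\sqrt t$. Hence $VP'(X(t))=\hchi k/\sqrt t$ and
\[
v'(X(t))=\hchi X(t)\Bigl(\frac1t-\frac1\theta\Bigr).
\]
So $X(\theta)$ maximises $v$ on $[X(\tmin),X(\tmax)]$. Above this interval $v$ decreases, and below it $v\le0\le v(X(\theta))$. The rule therefore induces $\Delta_x=f_0$.

(b) For a non-penalising policy, Lemma~\ref{lem:rent}(a), (b) and~(d) give
\[
V\ge V\pi(\tmax)-U(\tmin)=\int_{\tmin}^{\tmax}U'\,d\theta+\frac{\|\Delta(\tmax)\|^2}{2\tmax}\ge\mathcal C(\Delta_x).
\]
By~\eqref{eq:budget} and convexity,
\[
0\ge\frac{\mathcal C(\Delta_x)-\mathcal C(f_0)}{\hchi}\ge\int_{\tmin}^{\tmax}\Bigl(\frac a\theta+\frac{k}{\theta^{3/2}}\Bigr)(\Delta_x-f_0)\,d\theta+\frac{k}{\sqrt{\tmax}}\,(\Delta_x-f_0)(\tmax).
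\]
The right-hand side is a positive multiple of $\E[\Delta_x-f_0]$ under the stated distribution. Thus $\Gamma^+\le\Gamma^F/\mathcal R$, and part~(a) gives equality.

(c) The upper bound follows from part~(a) and $\Gamma^*\le\Gamma^F$. For the lower bound, take the distribution in part~(b). Theorem~\ref{thm:rotation}(a) with $\pi\equiv1$ gives $\Gamma^*\ge\Gamma^F\sin(\alpha-\delta_0/2)$, because $\delta\le\delta_0<\alpha$. The rule in part~(a) is contribution-first, so both bounds also hold for that class.

If $\rho=0$, then $\hchi=\chi$ and $a=A/\chi$, so $\mathcal R$ does not depend on $\kappa$. As $\kappa\to0$, Assumption~\ref{ass:int} eventually holds, $\tan\alpha=B\sqrt\chi/(A\sqrt\kappa)\to\infty$, and $\Phi\ge B^2/(2\kappa)\to\infty$. Hence $\delta_0\to0$ and $\sin(\alpha-\delta_0/2)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Choose $V_0$ so that, for every $\theta\in\Theta$, the set $\|z-\theta w\|^2\le2\theta V_0$ lies in the open positive quadrant. Gaussian noise makes $\Pi$ smooth, so every maximiser satisfies $K\Delta=\theta V\nabla\Pi$. With $d:=(\kappa,-\rho)/D$, it follows that
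\begin{equation}\label{eq:foc}
\Delta_x=\theta V\,d\cdot\nabla\Pi,\qquad p\cdot\Delta=\theta V\,w\cdot\nabla\Pi .
\end{equation}
Let $n:=(1,-a/b)$ and $\Omega:=\operatorname{diag}(\sigma_\varepsilon^2,\sigma_u^2)$. Then $n\cdot w=0$, $n\cdot\Omega n=\sigma^2$ and $n\cdot d=B/(Db)$. Write $\mathcal N$ for the standard normal distribution function.

\emph{Non-penalising rules.} The upper bound is Theorem~\ref{thm:ceiling}(a). For the lower bound, add independent normal noise of variance $1-\sigma_\varepsilon^2$ to $s$ and endorse when the sum is positive. Then $\Pi=\mathcal N(x)$, and~\eqref{eq:foc} gives $\Delta_x=\theta V\phi(x)/\hchi$. Substance is bounded uniformly in $\theta$ and $V\le V_0$, so $\Delta_x\ge cV$.

\emph{Upper bound on $\Gamma^*$.} The vector $d-(n\cdot d)\Omega n/\sigma^2$ has zero scalar product with $n$, so it equals $\mu w$ for some $\mu$. Taking the scalar product with $\Omega^{-1}w$ gives $\mu=(w\cdot\Omega^{-1}d)/(w\cdot\Omega^{-1}w)$. This is a weighted average of $\kappa/(Da)$ and $-\rho/(Db)$, so it is bounded independently of $\Omega$. Differentiating the normal density gives
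\[
\Omega n\cdot\nabla\Pi(z)=\E\bigl[(\varepsilon-(a/b)u)\,P(x+\varepsilon,y+u)\bigr]\le\E\max\{0,\varepsilon-(a/b)u\}=\sigma\phi(0).
\]
By~\eqref{eq:foc}, $\Delta_x\le\theta V(n\cdot d)\phi(0)/\sigma+\mu\,p\cdot\Delta$. Lemma~\ref{lem:rent}(c) now yields
\begin{equation}\label{eq:gauss}
\Gamma\le\frac{\phi(0)B\,\E\theta}{Db}\,\frac V\sigma+|\mu|(M+1)V .
\end{equation}
Together with $\sigma\le1$ and $\Gamma\le\Gamma^F$, this proves the upper bound.

\emph{Lower bound on $\Gamma^*$.} Endorse if $s-(a/b)\tilde y\ge s_0$. With $e:=n\cdot\Delta$, we have $\Pi=\mathcal N((e-s_0)/\sigma)$. Put $R_n:=n\cdot K^{-1}n$. The change of least norm for a given $e$ is $\Delta=eK^{-1}n/R_n$, and it has $\Delta_x=e\,(n\cdot d)/R_n$. By the choice of $V_0$, non-negativity of effort does not bind. The author thus maximises
\[
V\mathcal N\Bigl(\frac{e-s_0}{\sigma}\Bigr)-\frac{e^2}{2\theta R_n}.
\]
Let $e_0:=\frac12\sqrt{\tmin R_nV}$. If $\sigma\le e_0/2$, take $s_0=e_0$. Then $e=2e_0$ yields at least $V(\mathcal N(2)-\frac12)$, while any $e\le e_0/2$ yields at most $V\mathcal N(-1)$, which is smaller. So every author chooses $e>e_0/2$.

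If $\sigma>e_0/2$, take $s_0=0$. The first-order condition is
\[
e=\theta R_nV\phi(e/\sigma)/\sigma>0 .
\]
Either $e\ge\sigma>e_0/2$, or $e\ge\tmin R_nV\phi(1)/\sigma$. In all cases $\Delta_x\ge c\min\{\sqrt V,V/\sigma\}$.

Finally, let $V/\sigma^2\to0$ and $s_0=0$. The first-order condition gives $e/\sigma\to0$ uniformly in $\theta$, so $\Delta_x=(1+o(1))\,\theta V(n\cdot d)\phi(0)/\sigma$. This matches~\eqref{eq:gauss} when $\sigma\to0$.
\end{proof}

\end{document}
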